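# Optimal convergence rates of the GSOR and GSSOR methods with a nonsymmetric inner solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact solves, the generalized SOR (GSOR) and generalized symmetric SOR (GSSOR) methods for augmented systems have the same optimal convergence factor. We ask whether this persists when solves with the positive definite block $A$ use a fixed, possibly nonsymmetric matrix $M$ with $\|I-M^{-1}A\|_A\le\delta<1$, and the backward sweep uses $M^T$. We measure $1/(1-\rho)$, where $\rho$ is the spectral radius, for optimal parameters and the worst Schur complement preconditioner with condition number at most $\kappa$. For GSSOR this is $O(\sqrt\kappa)$, and we find the minimax parameters exactly. For GSOR with at least three constraints it is at least of order $\sqrt\kappa+\phi\kappa$, where $\phi$ measures the skew part of $B^TM^{-1}B$. This order is attained if $\delta<1/\sqrt2$, and that threshold is sharp. All constants depend only on $\delta$.

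*MSC:* 65F08, 65F10

*Keywords:* Augmented system; GSOR method; GSSOR method; Inexact solves; Optimal parameters

## 1. Introduction

We study the augmented system

$$
\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $B\in\mathbb R^{n\times m}$ has rank $m$. Its applications are surveyed in [1]. For an SPD matrix $Q\in\mathbb R^{m\times m}$, let $\kappa(Q)$ be the ratio of the extreme eigenvalues of $Q^{-1}B^TA^{-1}B$.

Bai, Parlett and Wang [3] extended the SOR-like method [2] to the GSOR method, whose optimal convergence factor is $(\sqrt{\kappa(Q)}-1)/(\sqrt{\kappa(Q)}+1)$. Zhang and Lu [4] added a backward sweep, which gives the GSSOR method. Chao, Zhang and Lu [5] optimized GSSOR, obtained the same factor, and described the agreement as accidental. Louka and Missirlis [6] found the same agreement for larger families of methods. With exact solves, then, the backward sweep does not improve the optimal factor.

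For inexact solves, sufficient conditions for convergence go back to [7,8]. For SPD approximations of $A$, quasi-optimal parameters were given in [9], and eigenvalue and norm estimates in [10–13]. Square-root rates are also known for primal–dual gradient methods with added momentum [14]. A nonsymmetric approximation followed by its transpose was analyzed as a multigrid smoother in [15]. Related phenomena are the sensitivity of second-order iterations to inexact solves [16] and the divergence of multi-block ADMM [17], for which symmetric Gauss–Seidel sweeps are a remedy [18].

Here we ask whether the agreement observed in [5] survives inexact solves. Let $M$ be a real nonsingular matrix, independent of the relaxation parameters, such that

$$
\|I-M^{-1}A\|_A\le\delta,\qquad 0<\delta<1.\tag{1.2}
$$

A Gauss–Seidel sweep is a typical example. The matrix $K=B^TM^{-1}B$ has a positive definite symmetric part, and we define

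$$
\phi=\rho\big((K+K^T)^{-1}(K-K^T)\big)=\max_{0\ne w\in\mathbb C^m}\frac{|\operatorname{Im}w^*Kw|}{\operatorname{Re}w^*Kw}.
$$

For fixed $A,B,M$ and $\kappa\ge1$, we compare the two methods through

$$
\mathcal I(\kappa)=\sup_{\kappa(Q)\le\kappa}\ \inf_{\omega,\tau}\ \frac1{1-\rho}.
$$

Here $\rho$ is the spectral radius of the iteration matrix, and the infimum runs over all constant real parameters with $\rho<1$. Up to a constant, $1/(1-\rho)$ is the asymptotic number of steps per digit. We prove the following under (1.2).

* $\mathcal I_{\rm GSSOR}(\kappa)=O(\sqrt\kappa)$, with explicit minimax parameters (Theorem 2.3).
* If $m\ge3$ and $\delta<1/\sqrt2$, then for every $A,B,M$,
$$
c_1(\delta)\,(\sqrt\kappa+\phi\kappa)\le \mathcal I_{\rm GSOR}(\kappa)\le c_2(\delta)\,(\sqrt\kappa+\phi\kappa)\tag{1.3}
$$
(Theorems 3.1 and 3.3). The lower bound holds for every $\delta<1$. The upper bound fails at $\delta=1/\sqrt2$ (Example 4.2).
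* In the worst case over $A,B,M$ as well, the best values of $1-\rho$ behave, for fixed $\delta$ and $\kappa\to\infty$, like
$$
2\sqrt{\frac{1-\delta}{(1+3\delta)\kappa}}\quad\text{for GSSOR},\qquad \frac{1-\delta}{\delta\kappa}\quad\text{for GSOR}
$$
(Theorems 2.3 and 3.4).

The main result is (1.3). To our knowledge, neither a lower bound of this kind for each individual inner solver nor a matching upper bound was known.

## 2. Optimal parameters of the inexact GSSOR method

The inexact GSOR method is

$$
\begin{cases}
x^{(k+1)}=x^{(k)}+\omega M^{-1}(b-Ax^{(k)}-By^{(k)}),\\
y^{(k+1)}=y^{(k)}+\tau Q^{-1}(B^Tx^{(k+1)}-q).
\end{cases}
$$

In GSSOR the two consecutive updates of $y$ merge into one, with parameter $\hat\tau=\tau(2-\tau)/(1-\tau)$. The inexact GSSOR method is

$$
\begin{cases}
x^{(k+1/2)}=x^{(k)}+\omega M^{-1}(b-Ax^{(k)}-By^{(k)}),\\
y^{(k+1)}=y^{(k)}+\hat\tau Q^{-1}(B^Tx^{(k+1/2)}-q),\\
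x^{(k+1)}=x^{(k+1/2)}+\omega M^{-T}(b-Ax^{(k+1/2)}-By^{(k+1)}).
\end{cases}
$$

For $M=A$ these are the methods of [3] and [4]. Every real $\hat\tau$ occurs, namely for $\tau=1+\frac12(\hat\tau\pm\sqrt{\hat\tau^2+4})$.

Choose a real $Z$ with $ZZ^T=Q^{-1}$, and put

$$
N=A^{1/2}M^{-1}A^{1/2},\qquad C=A^{-1/2}BZ.
$$

Then $\|I-N\|\le\delta$ in the spectral norm, and $\sigma(C^TC)=\sigma(Q^{-1}B^TA^{-1}B)$, where $\sigma$ denotes the spectrum. Define

$$
X(W)=\begin{pmatrix}I-W&-WC\\0&I\end{pmatrix},\quad Y(t)=\begin{pmatrix}I&0\\tC^T&I\end{pmatrix},\quad T(W,t)=Y(t)X(W).
$$

The regrouping of sweeps in the next lemma is also used in [13,15].

**Lemma 2.1.** *The GSOR iteration matrix has the eigenvalues of $T(\omega N,\tau)$. The GSSOR iteration matrix has those of $T(W_\omega,\hat\tau)$, where*

$$
W_\omega=I-(I-\omega N)(I-\omega N)^T.
$$

*A number $\lambda\notin\sigma(I-W)$ is an eigenvalue of $T(W,t)$ if and only if*

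$$
(\lambda-1)I+\lambda t\,C^T\big((\lambda-1)I+W\big)^{-1}WC\tag{2.1}
$$

*is singular.*

**Proof.** Multiply the errors in $x$ and $y$ by $A^{1/2}$ and $Z^{-1}$. The iteration matrices become $Y(\tau)X(\omega N)$ and $X(\omega N^T)Y(\hat\tau)X(\omega N)$. A cyclic permutation of factors preserves eigenvalues, and $X(\omega N)X(\omega N^T)=X(W_\omega)$. Finally, (2.1) is the Schur complement of the leading block of $\lambda Y(-t)-X(W)$. □

For $M=A$ we get $W_\omega=\omega(2-\omega)I$, which explains the agreement found in [5].

For scalars $W=w$ and $C=\sqrt\mu$, the eigenvalues of $T(W,t)$ solve

$$
(\lambda-1)(\lambda-1+w)+\lambda t\mu w=0.\tag{2.2}
$$

Let $w=1-\beta$ be real, let $0<\varrho<1$, and put

$$
f_\beta(\lambda)=\frac{(1-\lambda)(\lambda-\beta)}{\lambda(1-\beta)}=\frac{1+\beta-\lambda-\beta/\lambda}{1-\beta}.
$$

A real monic quadratic $p$ has both roots in $|\lambda|\le\varrho$ exactly when $|p(0)|\le\varrho^2$ and $p(\pm\varrho)\ge0$. For (2.2) this reads

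$$
|\beta|\le\varrho^2,\qquad f_\beta(\varrho)\le t\mu\le f_\beta(-\varrho).\tag{2.3}
$$

As $\beta$ increases, $f_\beta(\varrho)$ decreases and $f_\beta(-\varrho)$ increases. In particular, (2.3) implies

$$
w>0,\qquad t\mu\ge\frac{1-\varrho}{\varrho}\Big(1-\frac{1-\varrho}{w}\Big)\ge\frac{1-\varrho}{1+\varrho}.\tag{2.4}
$$

The next lemma is in the spirit of the eigenvalue bounds in [10,11].

**Lemma 2.2.** *Let $0<\varrho<1$, and let $W$ be symmetric with $\sigma(I-W)\subset[r^2,\varrho^2]$. If $f_{r^2}(\varrho)\le t\mu\le f_{r^2}(-\varrho)$ for all $\mu\in\sigma(C^TC)$, then $\rho(T(W,t))\le\varrho$.*

**Proof.** Note that $t>0$. Suppose that $\lambda$ is an eigenvalue with $|\lambda|>\varrho$. Take a unit null vector $v$ of (2.1) and put $\mu=\|Cv\|^2$, so that $t\mu$ satisfies the assumed bounds. Expanding $Cv$ in eigenvectors of $I-W$, with eigenvalues $\beta_j$, gives

$$
\lambda-1+\lambda t\mu\sum_j\pi_j\frac{1-\beta_j}{\lambda-\beta_j}=0,\qquad \pi_j\ge0,\quad\sum_j\pi_j=1.
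$$

This excludes real $\lambda\ge1$. For other $\lambda$ it says that $\sum_j\pi_j\,t\mu/f_{\beta_j}(\lambda)=1$.

*Case I: $\lambda$ is not real.* The numbers

$$
\operatorname{Im}f_{\beta_j}(\lambda)=-\operatorname{Im}\lambda\,\frac{1-\beta_j/|\lambda|^2}{1-\beta_j}
$$

are nonzero and have one sign, so the sum is not real.

*Case II: $\lambda$ is real.* Each $f_{\beta_j}$ is strictly decreasing on $(-\infty,-\varrho]$ and on $[\varrho,\infty)$. If $\varrho<\lambda<1$, then $0<f_{\beta_j}(\lambda)<f_{r^2}(\varrho)\le t\mu$, and the sum exceeds $1$. If $\lambda<-\varrho$, then $f_{\beta_j}(\lambda)>f_{r^2}(-\varrho)\ge t\mu$, and the sum is below $1$.

Both cases give a contradiction. □

Given $0<\mu_{\min}\le\mu_{\max}$, let $\mathcal P$ be the class of all $(A,B,M,Q)$, of any dimensions, that satisfy (1.2) and $\sigma(C^TC)\subset[\mu_{\min},\mu_{\max}]$. Put

$$
\kappa=\frac{\mu_{\max}}{\mu_{\min}},\qquad\chi=\frac{1+\delta}{1-\delta},\qquad\gamma=2\chi-1=\frac{1+3\delta}{1-\delta},
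$$

$$
r(\varrho)=\max\{0,\,1-\chi(1-\varrho)\},\qquad
\Psi(\varrho)=\frac{(1+\varrho)(\varrho+r(\varrho)^2)}{(1-\varrho)(\varrho-r(\varrho)^2)}.
$$

Since $r(\varrho)$ and $r(\varrho)/\varrho$ are nondecreasing, $\Psi$ increases strictly to infinity on $(0,1)$. Also $\Psi(1-1/\chi)=\gamma$.

**Theorem 2.3.** *The minimum over $(\omega,\tau)$ of the worst GSSOR convergence factor on $\mathcal P$ is the smallest $\varrho_*\in[\delta,1)$ with $\Psi(\varrho_*)\ge\kappa$. With $r_*=r(\varrho_*)$, it is attained at*

$$
\omega_{\rm opt}=\frac{1-\varrho_*}{1-\delta},\qquad
\hat\tau_{\rm opt}=\frac{(1-\varrho_*)(\varrho_*-r_*^2)}{\varrho_*(1-r_*^2)\,\mu_{\min}}.
$$

*This pair is unique if $\kappa>\gamma$. Moreover, $1-\varrho_*\sim2/\sqrt{\gamma\kappa}$ as $\kappa\to\infty$, and for every $A,B,M$ satisfying (1.2),*

$$
\mathcal I_{\rm GSSOR}(\kappa)\le\sqrt{\gamma\max\{\kappa,\gamma\}}.\tag{2.5}
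$$

**Proof.** For $\omega\le0$ the scalar problem with $N=1$ does not converge. For $\omega>0$, the singular values of $I-\omega N=(1-\omega)I+\omega(I-N)$ lie between

$$
s_-=\max\{0,|1-\omega|-\omega\delta\}\quad\text{and}\quad s_+=|1-\omega|+\omega\delta.
$$

Both values occur for scalars $N\in[1-\delta,1+\delta]$. By (2.3) and Lemma 2.2, the worst factor is at most $\varrho\in(0,1)$ if and only if

$$
s_+\le\varrho,\qquad f_{s_-^2}(\varrho)\le\hat\tau\mu_{\min},\qquad\hat\tau\mu_{\max}\le f_{s_-^2}(-\varrho).
$$

Given $s_+\le\varrho$, a suitable $\hat\tau$ exists exactly when

$$
\kappa\le\frac{(1+\varrho)(\varrho+s_-^2)}{(1-\varrho)(\varrho-s_-^2)},
$$

and the right side increases strictly with $s_-$.

The condition $s_+\le\varrho$ forces $\varrho\ge\delta$ and $\omega\ge(1-\varrho)/(1-\delta)$. Hence

$$
s_-=\max\{0,s_+-2\omega\delta\}\le r(\varrho).
$$

For $\varrho\ge\delta$, the choice $\omega=(1-\varrho)/(1-\delta)$ gives $s_+=\varrho$ and $s_-=r(\varrho)$. It is the only admissible choice with $s_-=r(\varrho)$ when $r(\varrho)>0$. This proves optimality. If $\kappa>\gamma$, then $r_*>0$ and $\Psi(\varrho_*)=\kappa$, so both parameters are forced.

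For $\kappa\ge\gamma$ and $\varepsilon=1-\varrho_*$, the equation $\Psi(\varrho_*)=\kappa$ is the cubic

$$
\kappa\varepsilon^2(\gamma-\chi^2\varepsilon)=(2-\varepsilon)\big(1-\varepsilon+(1-\chi\varepsilon)^2\big).\tag{2.6}
$$

As $\kappa\to\infty$ we have $\varepsilon\to0$, so $\gamma\kappa\varepsilon^2\to4$. Since $\chi^2\ge\gamma$, the left side of (2.6) is at most $\gamma\kappa\varepsilon^2\varrho_*$, while the right side is at least $\varrho_*$. This gives (2.5) for $\kappa\ge\gamma$, and monotonicity in $\kappa$ gives the rest. □

**Remark 2.4.** Setting $\delta=0$ recovers the optimal factor of [5] and its parameter $\omega=1-\varrho_*$. The second optimal value $\omega=1+\varrho_*$ found there has no counterpart when $\delta>0$ and $\kappa>\gamma$.

## 3. Optimal convergence rate of the inexact GSOR method

Put $d=1-\delta$. From $\|I-N\|\le\delta$ we have

$$
\operatorname{Re}x^*Nx\ge d\|x\|^2,\qquad\|N\|\le2,\qquad\phi\le\delta/d.
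$$

We use the matrix form of Rouché's theorem. Let $\Omega$ be a disc or a union of two discs, and let $F,E$ be square matrix functions holomorphic near $\overline\Omega$. If $\|E\|$ is less than the smallest singular value of $F$ on $\partial\Omega$, then $\det F$ and $\det(F+E)$ have equally many zeros in $\Omega$. This follows from the argument principle, since $\det(F+sE)\ne0$ on $\partial\Omega$ for $0\le s\le1$.

**Theorem 3.1.** *For each $\delta\in(0,1)$ there is $c_1(\delta)>0$ such that, whenever $m\ge3$ and (1.2) holds,*

$$
\mathcal I_{\rm GSOR}(\kappa)\ge c_1(\delta)(\sqrt\kappa+\phi\kappa)\qquad(\kappa\ge1).
$$

**Proof.** Since $\mathcal I\ge1$ and $\phi\le1/d$, we may assume that $\kappa\ge16/d^2$. Put $k=d\kappa/2\ge8/d$.

By the real normal form of a skew-symmetric matrix, there is a real nonsingular $V$ with $V^TKV=I+J$, where $J$ is skew-symmetric and block diagonal with leading block $\left(\begin{smallmatrix}0&-\phi\\\phi&0\end{smallmatrix}\right)$. Define

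$$
\Lambda=\operatorname{diag}(k,k,1,\dots,1),\qquad Q^{-1}=V\Lambda V^T,\qquad C_0=A^{-1/2}BV,\qquad C=C_0\Lambda^{1/2}.
$$

From $C_0^TNC_0=I+J$ we obtain $\frac12I\preceq C_0^TC_0\preceq\frac1dI$, and hence $\frac12\Lambda\preceq C^TC\preceq\frac1d\Lambda$. So $C^TC$ has $m-2\ge1$ eigenvalues in $[1/2,1/d]$ and two in $[k/2,k/d]$. In particular $\kappa(Q)\le\kappa$.

Let $(\omega,\tau)$ be any real pair with $\varepsilon=1-\rho(T(\omega N,\tau))>0$. Then $\tau\ne0$, since otherwise $1$ is an eigenvalue.

*Step 1: bounds on $\omega$.* We have $|\det(I-\omega N)|=|\det T|\le(1-\varepsilon)^n$. Thus some eigenvalue $\nu$ of $N$ satisfies $|1-\omega\nu|\le1-\varepsilon$. Since $d\le\operatorname{Re}\nu\le2$,

$$
\varepsilon/2\le\omega\le2/d.\tag{3.1}
$$

*Step 2: a lower bound on $|\tau|$.* We claim that

$$
\varepsilon\le24|\tau|/d^2.\tag{3.2}
$$

Suppose not. For $|\theta|\le2/d$ put $\lambda=1/(1+\tau\theta)$ and $z=(\lambda-1)/\omega$. Then $|\lambda-1|<d\varepsilon/6$ and $|z|<d/3$, so $\|z(zI+N)^{-1}\|<1/2$.

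Write $C=U\Sigma$ with $\Sigma=(C^TC)^{1/2}$ and $U^TU=I$. The matrix (2.1) equals

$$
\lambda\tau\,\Sigma\Big[(I-\theta\Sigma^{-2})-zU^T(zI+N)^{-1}U\Big]\Sigma.
$$

On $|\theta|=2/d$, each eigenvalue $\mu$ of $\Sigma^2$ has $|\theta/\mu|\ge2$ or $|\theta/\mu|\le1/2$. The normal matrix $I-\theta\Sigma^{-2}$ therefore has smallest singular value at least $1/2$ on this circle. It is singular inside the circle, at the smallest eigenvalue of $\Sigma^2$. Rouché's theorem gives an eigenvalue of $T$ with $|\lambda-1|<\varepsilon$, a contradiction.

*Step 3: an upper bound on $|\tau|$.* Put $t=\tau k$ and $h=\omega t$. For $0<a\le1/2$, let $\Omega_a$ be the union of the open discs of radius $a$ about $1\pm i\phi$. We claim that

$$
h\overline{\Omega}_a\cap[0,4]=\emptyset\quad\Longrightarrow\quad|t|\le\frac{128\,\omega}{d^2a^2}.\tag{3.3}
$$

Suppose that the hypothesis holds and the conclusion fails. For $\theta$ near $\overline\Omega_a$, the equation $\lambda+1/\lambda=2-h\theta$ has exactly one root with $|\lambda|>1$, and this root is holomorphic in $\theta$. On $\overline\Omega_a$ it satisfies $|\lambda-1|^2=|h\theta\lambda|\ge|h|/2$. So $u=\omega/(\lambda-1)$ obeys

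$$
|u|\le\sqrt{2\omega/|t|}<da/8.
$$

The matrix (2.1) now equals

$$
\lambda\tau u\,\Lambda^{1/2}\Big[(I+J-k\theta\Lambda^{-1})-uC_0^T(I+uN)^{-1}N^2C_0\Big]\Lambda^{1/2}.
$$

The second term in the bracket has norm at most $8|u|/d<a$. The first term is normal, because $J$ commutes with $\Lambda$. Two of its eigenvalues are $1\pm i\phi-\theta$, and the others have real part at most $1-k/2\le-3$. Its smallest singular value is thus at least $a$ on $\partial\Omega_a$, and it is singular at $\theta=1+i\phi$. Rouché's theorem gives an eigenvalue of $T$ with $|\lambda|>1$. This contradiction proves (3.3).

*Step 4: conclusion.* If $|h|>8$, then (3.3) applies with $a=1/2$ and gives $|h|\le512\omega^2/d^2$. By (3.1), in all cases

$$
|h|\le2^{11}d^{-4}.
$$

If $\phi>0$, then (3.3) applies with $a=d\phi/2$, because $\overline\Omega_a$ misses the real axis. It gives $t^2\le512|h|/(d^4\phi^2)$. Hence, also when $\phi=0$,

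$$
\phi|t|\le2^{10}d^{-4}.
$$

Combining these bounds with (3.1), (3.2) and $k=d\kappa/2$, we obtain

$$
\kappa\varepsilon^2\le\frac{96|h|}{d^3}\le\frac{96\cdot2^{11}}{d^7},\qquad
\phi\kappa\varepsilon\le\frac{48\,\phi|t|}{d^3}\le\frac{48\cdot2^{10}}{d^7}.
$$

So $\varepsilon(\sqrt\kappa+\phi\kappa)$ is bounded in terms of $\delta$ alone. □

For the upper bound we reduce each eigenvalue to the scalar equation (2.2) with a complex $w$. The inclusion $|\nu-1|\le\delta$ below is an instance of von Neumann's inequality. The essential addition is (3.4), which brings in $\phi$.

**Lemma 3.2.** *Let $\omega>0$ and $\sigma(C^TC)\subset[\mu_{\min},\mu_{\max}]$. Let $\lambda=1+\omega z$ be an eigenvalue of $T(\omega N,\tau)$ with $|z+1|>\delta$. Then (2.2) holds with $t=\tau$, some $\mu\in[\mu_{\min},\mu_{\max}]$ and $w=\omega\nu$, where $|\nu-1|\le\delta$ and*

$$
|\operatorname{Im}\nu^{-1}|\le\frac\phi d+\frac{\vartheta}{\sqrt{|z+1|^2-\delta^2}},\qquad\vartheta=\frac{\delta^2}{1-\delta^2}.\tag{3.4}
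$$

**Proof.** Take a unit null vector $v$ of (2.1), and put $\mu=\|Cv\|^2$ and $g=Cv/\sqrt\mu$. For $|\xi+1|>\delta$ write

$$
x=(\xi I+N)^{-1}g=\psi(\xi)g+x',\qquad x'\perp g.
$$

The inequality $\|g-(\xi+1)x\|\le\delta\|x\|$ reads

$$
|1-(\xi+1)\psi|^2+|\xi+1|^2\|x'\|^2\le\delta^2|\psi|^2+\delta^2\|x'\|^2.
$$

Hence $|1-(\xi+1)\psi|\le\delta|\psi|$. So $\psi\ne0$, and $\nu(\xi)=1/\psi(\xi)-\xi$ satisfies $|\nu(\xi)-1|\le\delta$. With $\nu=\nu(z)$ we have $g^*(zI+N)^{-1}Ng=\nu/(z+\nu)$, and (2.2) follows from (2.1).

Regard $1/\nu(\xi)$ as a function of $p=\delta/(\xi+1)$. It is holomorphic in $|p|<1$, with value $a_0=1/(g^*Ng)$ at $p=0$. Its values lie in the disc with centre $1/(1-\delta^2)$ and radius $R=\delta/(1-\delta^2)$. By Parseval's identity its Taylor coefficients satisfy $\sum_{j\ge1}|a_j|^2\le R^2$. At $\xi=z$, the Cauchy–Schwarz inequality gives

$$
|\nu^{-1}-a_0|\le\frac{R|p|}{\sqrt{1-|p|^2}}=\frac{\vartheta}{\sqrt{|z+1|^2-\delta^2}}.
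$$

Finally, $g^*Ng=(Zv)^*K(Zv)/\mu$ has real part at least $d$, so $|\operatorname{Im}a_0|\le\phi/d$. □

**Theorem 3.3.** *Let (1.2) hold with $\delta<1/\sqrt2$. There are $\eta,c_2>0$, depending only on $\delta$, with the following property. If $\sigma(C^TC)\subset[\mu_{\min},\mu_{\max}]$, $\kappa=\mu_{\max}/\mu_{\min}$ and*

$$
\omega=\eta\,(\phi+\kappa^{-1/2}),\qquad\tau=\frac{\eta^4}{\omega\mu_{\max}},
$$

*then GSOR converges with $1/(1-\rho)\le c_2(\sqrt\kappa+\phi\kappa)$. In particular, the upper bound in (1.3) holds.*

**Proof.** Here $\vartheta<1$ and $\omega\le4\eta$. We take $\eta\le1/8$. All $O$-constants depend only on $\delta$.

It suffices to treat an eigenvalue $\lambda=1+\omega z$ with $|\lambda|\ge1-\omega/4$. Then $|z+1|\ge3/4>\delta$, so Lemma 3.2 applies. Write $t=\tau\mu$, so that $0<\omega t\le\eta^4$. Equation (2.2) shows that $\lambda\ne1$ and

$$
(\lambda-1)^2=-\lambda\,\omega t\,\nu\Big(1-\frac{\nu}{z+\nu}\Big).
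$$

Since $|z+\nu|\ge3/4-\delta$, it follows that $|\lambda-1|=O(\eta^2)$. Moreover, $1-|\lambda|^2\le\omega/2$ and $\delta^2<1/2$ give

$$
|z+1|^2-\delta^2=(1-\omega)|z|^2+1-\delta^2-\frac{1-|\lambda|^2}{\omega}\ge(1-\omega)|z|^2.
$$

For small $\eta$ put $s=2(\lambda-1)/(\lambda+1)$. Then $|s|=O(\eta^2)$ and $|s|=(1+O(\eta^2))\,\omega|z|$. By (3.4) and $\eta\phi\le\omega$,

$$
|s|\,|\operatorname{Im}\nu^{-1}|\le O(\eta^2\phi)+(1+O(\eta))\vartheta\omega\le(\vartheta+O(\eta))\,\omega.
$$

Fix $\eta$ so small that this is at most $(1+\vartheta)\omega/2$ and that $|s|\le1$.

In the variable $s$, equation (2.2) becomes

$$
\zeta s^2+\omega s+\omega t=0,\qquad\zeta=\nu^{-1}-\frac\omega2-\frac{\omega t}4.\tag{3.5}
$$

Since $\operatorname{Re}\nu^{-1}>1/2\ge\omega/2+\omega t/4$, we have $\operatorname{Re}\zeta>0$ and $|\zeta|\le1/d<4$. Divide (3.5) by $s$ and take real parts:

$$
-\operatorname{Re}s\,\Big(\operatorname{Re}\zeta+\frac{\omega t}{|s|^2}\Big)=\omega-\operatorname{Im}\zeta\,\operatorname{Im}s\ge\frac{1-\vartheta}2\,\omega.
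$$

Also by (3.5), $\omega t\le4|s|^2+\omega|s|$. So $\omega t\le8|s|^2$ or $t\le2|s|$, and in both cases $\omega t/|s|^2\le8+4\omega/t$. Therefore

$$
1-|\lambda|^2=\frac{-8\operatorname{Re}s}{|2-s|^2}\ge\frac89\cdot\frac{1-\vartheta}{32}\,\min\{\omega,t\}.
$$

The theorem follows from $\omega\ge\eta/\sqrt\kappa$ and $t\ge\tau\mu_{\min}=\eta^3/(\sqrt\kappa+\phi\kappa)$. □

We now determine the asymptotic counterpart of Theorem 2.3.

**Theorem 3.4.** *Fix $\delta\in(0,1)$, and let $\varrho_G$ be the infimum over $(\omega,\tau)$ of the worst GSOR convergence factor on $\mathcal P$. Then*

$$
1-\varrho_G\sim\frac{1-\delta}{\delta\kappa}\qquad(\kappa\to\infty).
$$

**Proof.** Write $t=\tau\mu$ and $t_*=(1-\delta)/\delta$. The polynomial in (2.2) is $\lambda^2+a_1\lambda+a_0$ with $a_1=w(1+t)-2$ and $a_0=1-w$. By the Schur–Cohn test, its roots lie in $|\lambda|<1$ if and only if $|a_1-a_0\bar a_1|<1-|a_0|^2$. For $t>0$ and complex $w\ne0$, this simplifies to

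$$
t\big(1+4(\operatorname{Im}w^{-1})^2\big)<4\operatorname{Re}w^{-1}-2.\tag{3.6}
$$

First put $\alpha=\delta/\sqrt{1-\delta^2}$ and take

$$
A=B=I_3,\qquad M=\begin{pmatrix}1&\alpha&0\\-\alpha&1&0\\0&0&1\end{pmatrix},\qquad Q^{-1}=\operatorname{diag}(\mu_{\max},\mu_{\max},\mu_{\min}).\tag{3.7}
$$

This problem belongs to $\mathcal P$. It splits into scalar problems with $w=\omega/(1\pm i\alpha)$, $t=t_2:=\tau\mu_{\max}$, and with $w=\omega$, $t=t_2/\kappa$. Suppose that its factor is at most $1-\varepsilon\in(0,1)$. By (2.4), $\omega>0$ and $t_2\ge\kappa\varepsilon/2$. By (3.6),

$$
(t_2+2)\omega^2-4\omega+4\alpha^2t_2<0.
$$

The discriminant in $\omega$ must be positive, which gives $t_2<t_*$. Also $\omega>\alpha^2t_2\ge\alpha^2\kappa\varepsilon/2$. Using (2.4) again, for $\kappa>2/\alpha^2$ we get

$$
\varepsilon\,(\kappa-2/\alpha^2)<t_*.\tag{3.8}
$$

Hence $\limsup\kappa(1-\varrho_G)\le t_*$.

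Conversely, take $\omega=2\delta/(1+\delta)$. If $w=\omega\nu$ with $|\nu-1|\le\delta$, then $w^{-1}=(1+\delta\xi)/(2\delta d)$ for some $|\xi|\le1$, and

$$
\delta d\,\Big[4\operatorname{Re}w^{-1}-2-t_*\big(1+4(\operatorname{Im}w^{-1})^2\big)\Big]=(\delta+\operatorname{Re}\xi)^2+1-|\xi|^2\ge0.
$$

So (3.6) holds for all $0<t<t_*$.

Fix $t_2\in(0,t_*)$ and let $\tau=t_2/\mu_{\max}$. At $t=0$ the roots $1$ and $1-\omega\nu$ are uniformly separated. For small $t$ they are therefore $1-t+O(t^2)$ and $1-\omega\nu+O(t)$, uniformly in $\nu$, and $|1-\omega\nu|\le1-\omega d$. On each interval $0<t_0\le t\le t_2$, compactness keeps the roots away from the unit circle. Thus, for $t_2/\kappa\le t\le t_2$, all roots have modulus at most $1-t_2/\kappa+O(\kappa^{-2})$.

By Lemma 3.2, every eigenvalue of every problem in $\mathcal P$ is such a root or has modulus at most $1-\omega d$. Hence $\liminf\kappa(1-\varrho_G)\ge t_2$. Now let $t_2\uparrow t_*$. □

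**Corollary 3.5.** *Fix $A,M$ satisfying (1.2), let $3\le m\le n$, and let $\kappa\to\infty$. If $M$ is symmetric, then $\mathcal I_{\rm GSOR}(\kappa)=\Theta(\sqrt\kappa)$ for every $B$ of rank $m$. If $M$ is nonsymmetric, then $\mathcal I_{\rm GSOR}(\kappa)=\Theta(\kappa)$ for almost every $B$, with a lower constant that depends on $\phi$.*

**Proof.** Let $M$ be symmetric. For large $\kappa$ put

$$
\varrho=1-(2\chi\kappa)^{-1/2},\qquad\omega=(1-\varrho^2)/d,\qquad r^2=1-\chi(1-\varrho^2).
$$

Then $\sigma(I-\omega N)\subset[r^2,\varrho^2]$ and

$$
\frac{f_{r^2}(-\varrho)}{f_{r^2}(\varrho)}\ge\frac{\varrho}{\chi(1-\varrho)^2}\ge\kappa.
$$

Lemma 2.2 gives the upper bound, and Theorem 3.1 the lower bound.

If $M$ is nonsymmetric, then $B\mapsto B^T(M^{-1}-M^{-T})B$ is a nonzero polynomial map. So $\phi>0$ for almost every $B$, and Theorems 3.1 and 3.4 apply. □

**Remark 3.6.** A GSSOR step uses two inner solves, but this does not explain its advantage. Any fixed number of sweeps with $M$ defines another matrix satisfying (1.2), and Theorem 3.1 applies to it. For $m\ge3$, repeating the sweep can restore the square-root rate as $\kappa\to\infty$ only if it makes $K$ symmetric. Pairing $M$ with $M^T$ always gives a symmetric inner solver.

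## 4. Examples

The following examples are worked out analytically; no iterations were run.

**Example 4.1.** Let $A=\operatorname{tridiag}(-1,4,-1)=4I-L-L^T$, with $L$ strictly lower triangular, and let $M=4I-L$ be the Gauss–Seidel matrix. Put $\overline M=MM^T/4=A+LL^T/4$. Since $A\succeq2I$, we have $\overline M\preceq\frac98A$. Hence

$$
\|(I-M^{-1}A)x\|_A^2=\|x\|_A^2-x^TA\overline M^{-1}Ax\le\tfrac19\|x\|_A^2,
$$

so (1.2) holds with $\delta=1/3$.

Let $m\ge3$, and suppose that the range of $B$ contains the first two columns of $M$. Choosing $w$ with $Bw=M(e_1+ie_2)$ gives $w^*Kw=8-i$, so $\phi\ge1/8$. Uniformly in $n$ and $B$, and for $\kappa\ge3$,

$$
\mathcal I_{\rm GSSOR}(\kappa)\le\sqrt{3\kappa},\qquad\mathcal I_{\rm GSOR}(\kappa)=\Theta(\kappa).
$$

Table 1 shows the worst-case gap for this value of $\delta$.

**Table 1.** Values of $1/(1-\rho)$ for $\delta=1/3$.

| $\kappa$ | $10^2$ | $10^4$ | $10^6$ |
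|---|---|---|---|
| GSSOR, minimax value on $\mathcal P$, rounded from (2.6) | 9.5 | 87 | 867 |
| GSOR on (3.7), any convergent parameters, from (3.8) | > 42 | > 4992 | > 499992 |

**Example 4.2.** Theorem 3.3 fails at $\delta=1/\sqrt2$. Take

$$
A=I_4,\qquad M=\operatorname{diag}\left(\begin{pmatrix}1&1\\-1&1\end{pmatrix},1,1\right),\qquad B=(e_1,e_3,e_4),\qquad Q^{-1}=\operatorname{diag}(\kappa,1,1).
$$

Then $\|I-M^{-1}\|=1/\sqrt2$ and $K=\operatorname{diag}(\frac12,1,1)$, so $\phi=0$.

Suppose that the GSOR factor is at most $\varrho\in(0,1)$. The two scalar blocks and (2.4) give $\omega>0$ and $\tau\ge(1-\varrho)/2$. The block $(x_1,x_2,y_1)$ has characteristic polynomial $\lambda^3-s_1\lambda^2+s_2\lambda-s_3$, where, with $h=\omega\tau\kappa/2$,

$$
s_1=3-\omega-h,\qquad s_2=s_3+2-\omega-h(1-\omega),\qquad s_3=1-\omega+\frac{\omega^2}2.
$$

Its roots $\lambda_i$ lie in the open unit disc and are closed under conjugation. Therefore

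$$
0<\prod_{i<j}(1-\lambda_i\lambda_j)=1-s_2+s_1s_3-s_3^2=\frac{\omega^3}4\,(2-\omega-\tau\kappa).
$$

Thus $\tau\kappa<2$, and $\mathcal I_{\rm GSOR}(\kappa)\ge\kappa/4$ although $\phi=0$.

For $\delta\ge1/\sqrt2$, the order of $\mathcal I_{\rm GSOR}$ is therefore not determined by $\phi$ alone. For fixed $A,B,M$ with $m\ge3$, our results leave this order undecided only when $M$ is nonsymmetric, $K$ is symmetric and $\|I-M^{-1}A\|_A\ge1/\sqrt2$.
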